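\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\hth}{\widehat{\theta}_n}
\newcommand{\Sn}{\overline{S}_n}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{\PP}{\longrightarrow}}

\title{On a short proof of the null limit theorem for a test of fit\\ to the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Hilbert space limit theorem behind the goodness-of-fit test of Ebner and Liebenberg for the family of beta distributions. The theorem is obtained in full, that is, for triangular arrays whose parameters converge at an arbitrary rate. In the mean value parametrisation, the test process is exactly a linear combination of two centred sums with convergent coefficients. This makes it unnecessary to quote an expansion of the estimator, or a law of large numbers or central limit theorem in Hilbert spaces. A closed form of the covariance kernel and the behaviour under alternatives follow as by-products.
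\end{abstract}

\section{Introduction}\label{sec:intro}
Proportions and other data confined to the unit interval are commonly modelled by a beta law, and it is of practical interest to know whether such a model is adequate. For $\theta=(\alpha,\beta)^\top\in\Theta=(0,\infty)^2$, let $\mathcal{B}(\theta)$ be the distribution with density
\begin{equation*}
f_\theta(x)=\frac{x^{\alpha-1}(1-x)^{\beta-1}}{B(\theta)},\quad 0<x<1,
\end{equation*}
where $B(\theta)=B(\alpha,\beta)$ is the beta function. Given independent and identically distributed (i.i.d.) copies $X_1,\ldots,X_n$ of a $[0,1]$-valued random variable $X$, the hypothesis in question is
\begin{equation*}
H_0:\; X\sim\mathcal{B}(\theta)\ \text{ for some }\theta\in\Theta.
\end{equation*}
Ebner and Liebenberg \cite{EL} start from a characterisation due to Ahmed \cite{A}, by which $X\sim\mathcal{B}(\theta)$ is equivalent to
\begin{equation}\label{eq:char}
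\E\big[((\alpha+\beta)X-\alpha)\mathbf{1}\{X\ge t\}\big]=g(t,\theta):=\frac{t^\alpha(1-t)^\beta}{B(\theta)},\quad 0\le t\le 1.
\end{equation}
Our proofs only use that $\mathcal{B}(\theta)$ satisfies \eqref{eq:char}, which follows by integrating $\frac{\partial}{\partial x}g(x,\theta)=-((\alpha+\beta)x-\alpha)f_\theta(x)$ over $(t,1)$. With an estimator $\hth=(\widehat\alpha_n,\widehat\beta_n)^\top$, the statistic of \cite{EL} is $T_n=\int_0^1Z_n^2(t)\dd t$, where
\begin{equation}\label{eq:Zn}
Z_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\Big[\big((\widehat\alpha_n+\widehat\beta_n)X_j-\widehat\alpha_n\big)\mathbf{1}\{X_j\ge t\}-g(t,\hth)\Big].
\end{equation}

The main result of \cite{EL}, their Theorem 2.1, says that $Z_n$ has a Gaussian limit in $L^2[0,1]$ under a triangular array of beta variables. It is the basis of their parametric bootstrap. The proof given there, the only one we know of, quotes a linear representation of the maximum likelihood estimator (MLE) from \cite{BD}. It then passes through two auxiliary processes, by a Taylor expansion and a law of large numbers in Hilbert spaces, and arrives at a sum of functions of the data that change with $n$. This sum is handled by the Lindeberg--Feller theorem and a limit theorem for Hilbert-valued arrays from \cite{CW}. The same scheme is used for the gamma law in \cite{BE} and, more recently, for the Zeta law in \cite{EH} and, at a fixed parameter, for the Pareto law in \cite{BEK}.

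The present proof reads \eqref{eq:char} at the \emph{estimated} parameter. Since the integrand in \eqref{eq:char} is linear in $\theta$, the estimator factors out of $Z_n$, and what remains is a sample mean minus a smooth deterministic function of another sample mean. This gives the exact formula \eqref{eq:exact} below. It reduces $Z_n$ to the centred sum of a single function that does not depend on $n$, and such a sum can be treated directly.

The individual tools are classical. Comparing the empirical with the fitted distribution is the point of view of Durbin \cite{D}. For the MLE in an exponential family as a smooth function of a sample mean, and for the delta method with moving centre, see \cite{vdV}, Chapters 3 and 4. The tightness argument is the usual one in Hilbert spaces and goes back to Prokhorov, see \cite{P}, Chapter VI. The device of differentiating a characterising identity in the parameter is used in \cite{EH} and \cite{BEK} to compute covariance kernels. Our contribution is the reduction \eqref{eq:factor}--\eqref{eq:exact}, after which these tools suffice.

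Section \ref{sec:null} contains the proof and an explicit formula for the covariance kernel. Section \ref{sec:cons} applies the same factorisation under alternatives, and Section \ref{sec:out} closes with some comments.

\section{Asymptotics under the null hypothesis}\label{sec:null}
We work in $\HH=L^2([0,1],\mathrm{d}t)$, with scalar product $\langle\cdot,\cdot\rangle_\HH$ and norm $\|\cdot\|_\HH$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\cd$ and $\cp$ for convergence in distribution and in probability. Besides Slutsky's lemma, two general facts on Borel probability measures on $\HH$ are used, see \cite{P}: a tight sequence has a weakly convergent subsequence (Prokhorov's theorem), and a measure is determined by its characteristic functional.

Let $\E_\theta$ denote expectation under $X\sim\mathcal{B}(\theta)$, and put
\begin{equation*}
S(x)=\begin{pmatrix}\log x\\ \log(1-x)\end{pmatrix},\quad
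v(x,t)=\begin{pmatrix}x-1\\ x\end{pmatrix}\mathbf{1}\{x\ge t\},\quad
\mu(\theta)=\E_\theta S(X),\quad V(t,\theta)=\E_\theta v(X,t).
\end{equation*}
Gradients, and Jacobian matrices (marked by a prime), always refer to the parameter. On each compact subset of $\Theta$, the densities have a common bound $w(x)=C(x(1-x))^{\varepsilon-1}$ with $C,\varepsilon>0$, and every power of $|S|$ is integrable against $w$. We may therefore differentiate under the integral sign, and get $\nabla\log B=\mu$, $\nabla\log f_\theta=S-\mu(\theta)$ and
\begin{equation}\label{eq:der}
\mu'(\theta)=\operatorname{Cov}_\theta (S(X))=I_1(\theta),\qquad
V'(t,\theta)=\E_\theta\big[v(X,t)(S(X)-\mu(\theta))^\top\big],
\end{equation}
where $I_1$ is the Fisher information. By dominated convergence both derivatives are continuous in $\theta$. Since $|v|\le1$, the continuity of $V'$ is uniform in $t$, and $V'(\cdot,\theta)$ is bounded. The matrix $I_1(\theta)$ is positive definite, because $1$, $\log x$ and $\log(1-x)$ are linearly independent. Thus $\log B$ is strictly convex, $\mu$ is injective, and by the inverse function theorem $\mu^{-1}$ is continuously differentiable on the open set $\mu(\Theta)$.

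Now let $\theta_n\to\theta_0$ in $\Theta$, and for each $n$ let $X_{n,1},\ldots,X_{n,n}$ be i.i.d.\ with law $\mathcal{B}(\theta_n)$. The process $Z_n$ in \eqref{eq:Zn} is computed from this row and its MLE $\hth$, which may be given any fixed value in $\Theta$ if the likelihood has no maximum. Fix the bound $w$ for the compact set $\{\theta_0,\theta_1,\ldots\}$. For a function $u$ on $(0,1)$ with values in $\R$, $\R^2$, $\HH$ or $\HH^2$ that is square integrable against $w$, set
\begin{equation}\label{eq:var}
\G u=\frac1{\sqrt n}\sum_{j=1}^n\big(u(X_{n,j})-\E_{\theta_n}u(X)\big),\qquad\text{so that}\qquad
\E\|\G u\|^2\le\int_0^1\|u(x)\|^2w(x)\dd x
\end{equation}
by independence. A function of $(x,t)$ is regarded here as a function of $x$ with values in $\HH$ or $\HH^2$. In particular, $\G S$ and $\G v$ are bounded in probability. Finally, as in \cite{EL}, let
\begin{equation*}
\ell(x,\theta)=I_1(\theta)^{-1}\nabla\log f_\theta(x),\qquad \Upsilon(t,\theta)=V(t,\theta)-\nabla g(t,\theta).
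\end{equation*}

\begin{theorem}[\cite{EL}, Theorem 2.1]\label{thm:main}
For the above array, $Z_n\cd Z$ in $\HH$, where $Z$ is a centred Gaussian element of $\HH$ with covariance kernel $K_Z(s,t)=\E_{\theta_0}[h(X,s)h(X,t)]$, $s,t\in[0,1]$, and
\begin{equation*}
h(x,t)=((\alpha_0+\beta_0)x-\alpha_0)\mathbf{1}\{x\ge t\}+\ell(x,\theta_0)^\top\Upsilon(t,\theta_0)-g(t,\theta_0).
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: Factorisation.} Identity \eqref{eq:char} says that $g(t,\theta)=\theta^\top V(t,\theta)$ for every $\theta\in\Theta$. Taking $\theta=\hth$ gives
\begin{equation}\label{eq:factor}
Z_n(t)=\sqrt n\,\hth^\top\Big(\frac1n\sum_{j=1}^nv(X_{n,j},t)-V(t,\hth)\Big).
\end{equation}
Differentiating the same identity gives $\Upsilon(t,\theta)^\top=-\theta^\top V'(t,\theta)$. Hence, with $A(t)=V'(t,\theta_0)I_1(\theta_0)^{-1}$,
\begin{equation}\label{eq:h}
h(x,t)=\theta_0^\top\Big(v(x,t)-V(t,\theta_0)-A(t)\big(S(x)-\mu(\theta_0)\big)\Big).
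\end{equation}
In particular $\E_{\theta_0}h(X,t)=0$, and $|h(x,t)|$ is at most a constant multiple of $1+|S(x)|$.

\smallskip
\emph{Step 2: Reduction to $\G h$.} Let $m_n=\mu(\theta_n)$ for $n\ge0$, and let $U\subset\mu(\Theta)$ be an open disc around $m_0$. Since
\begin{equation*}
\Sn:=\frac1n\sum_{j=1}^nS(X_{n,j})=m_n+\frac{\G S}{\sqrt n}\cp m_0,
\end{equation*}
we may argue on the event that $m_n,\Sn\in U$, whose probability tends to one. The log-likelihood is strictly concave with gradient $n(\Sn-\mu(\theta))$, so $\hth=\mu^{-1}(\Sn)\cp\theta_0$. Put $M(t,m)=V(t,\mu^{-1}(m))$. Then $V(t,\hth)-V(t,\theta_n)=M(t,\Sn)-M(t,m_n)$, and \eqref{eq:factor} becomes
\begin{equation}\label{eq:exact}
Z_n=\hth^\top\big(\G v-A_n\,\G S\big),\qquad A_n(t)=\int_0^1M'\big(t,m_n+r(\Sn-m_n)\big)\dd r.
\end{equation}
On the other hand, \eqref{eq:h} gives $\G h=\theta_0^\top(\G v-A\,\G S)$. By the chain rule, $M'(t,m)$ is continuous in $m$, uniformly in $t$, and $M'(t,m_0)=A(t)$. Therefore $\sup_t|A_n(t)-A(t)|\cp0$, and
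\begin{equation*}
\|Z_n-\G h\|_\HH\le|\hth-\theta_0|\,\|\G v\|_{\HH^2}+\sup_t\big|\hth^\top A_n(t)-\theta_0^\top A(t)\big|\,|\G S|\cp0.
\end{equation*}

\smallskip
\emph{Step 3: The limit of $\G h$.} Let $(e_k)$ be an orthonormal basis of $\HH$. The numbers $a_k=\int_0^1\langle h(x,\cdot),e_k\rangle_\HH^2\,w(x)\dd x$ have the finite sum $\int_0^1\|h(x,\cdot)\|_\HH^2\,w(x)\dd x$, so there are $1\le c_k\uparrow\infty$ with $\sum_kc_ka_k<\infty$. For $R>0$, the set $E_R=\{z\in\HH:\sum_kc_k\langle z,e_k\rangle_\HH^2\le R\}$ is compact, since it is closed and bounded and its elements satisfy $\sum_{k\ge N}\langle z,e_k\rangle_\HH^2\le R/c_N$. By Markov's inequality and \eqref{eq:var}, we have $\PP(\G h\notin E_R)\le R^{-1}\sum_kc_ka_k$ for all $n$. So $(\G h)$ is tight.

For $\tau\in\HH$, the bound $f_{\theta_n}\le w$ shows that the variables $\langle h(X_{n,1},\cdot),\tau\rangle_\HH$ have bounded third absolute moments and, by dominated convergence, that their variances $\sigma_n^2(\tau)$ tend to
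\begin{equation*}
\sigma^2(\tau)=\E_{\theta_0}\langle h(X,\cdot),\tau\rangle_\HH^2=\int_0^1\!\!\int_0^1K_Z(s,t)\tau(s)\tau(t)\dd s\dd t.
\end{equation*}
Consequently,
\begin{equation*}
\E\exp\big(\mathrm{i}\langle\G h,\tau\rangle_\HH\big)=\Big(1-\frac{\sigma_n^2(\tau)}{2n}+O(n^{-3/2})\Big)^n\longrightarrow\exp\big(-\sigma^2(\tau)/2\big).
\end{equation*}
All subsequential limits of the tight sequence $(\G h)$ thus have the same law, which is centred Gaussian with kernel $K_Z$. Hence $Z$ exists and $\G h\cd Z$. Step 2 and Slutsky's lemma complete the proof.
\end{proof}

Since the norm is continuous, we recover the statement from which \cite{EL} deduce the asymptotic level of the bootstrap test.

\begin{corollary}
In the setting of Theorem \ref{thm:main}, $T_n\cd\|Z\|_\HH^2$.
\end{corollary}

Section 6 of \cite{EL} raises the question of an explicit expression for $K_Z$. To give one, let $\overline F_{(a,b)}$ be the survival function of the beta law with parameters $a,b$, and let $\Psi$ be the digamma function. Then $\mu(\theta)=(\Psi(\alpha)-\Psi(\alpha+\beta),\Psi(\beta)-\Psi(\alpha+\beta))^\top$ and $I_1=\mu'$. We write $\theta_0=(\alpha,\beta)^\top$ and suppress this argument.

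\begin{corollary}\label{cor:kernel}
For $0<s\le t<1$,
\begin{equation*}
K_Z(s,t)=\big((\alpha+\beta)t-\alpha-g(s)\big)g(t)+\frac{\alpha\beta}{\alpha+\beta+1}\overline F_{(\alpha+1,\beta+1)}(t)-\Upsilon(s)^\top I_1^{-1}\Upsilon(t),
\end{equation*}
where
\begin{equation*}
\Upsilon(t)=\frac1{\alpha+\beta}\begin{pmatrix}-\beta\,\overline F_{(\alpha,\beta+1)}(t)\\ \alpha\,\overline F_{(\alpha+1,\beta)}(t)\end{pmatrix}-g(t)\big(S(t)-\mu\big).
\end{equation*}
\end{corollary}

\begin{proof}
The two terms in the last display are $V(t)$ and $\nabla g(t)$. Let $p(x)=(\alpha+\beta)x-\alpha$ and $Y_t=p(X)\mathbf{1}\{X\ge t\}=\theta_0^\top v(X,t)$. By \eqref{eq:der} and Step 1, $\E_{\theta_0}Y_t=g(t)$ and $\E_{\theta_0}[Y_t(S(X)-\mu)]=-\Upsilon(t)$. As $h(X,t)=Y_t-g(t)+\Upsilon(t)^\top I_1^{-1}(S(X)-\mu)$, it follows that
\begin{equation*}
K_Z(s,t)=\E_{\theta_0}[Y_sY_t]-g(s)g(t)-\Upsilon(s)^\top I_1^{-1}\Upsilon(t).
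\end{equation*}
Since $-g$ is a primitive of $pf_{\theta_0}$, integration by parts gives
\begin{equation*}
\E_{\theta_0}[Y_sY_t]=\int_t^1p^2(x)f_{\theta_0}(x)\dd x=p(t)g(t)+(\alpha+\beta)\frac{B(\alpha+1,\beta+1)}{B(\alpha,\beta)}\overline F_{(\alpha+1,\beta+1)}(t),
\end{equation*}
and the coefficient of the survival function equals $\alpha\beta/(\alpha+\beta+1)$.
\end{proof}

\section{Consistency against alternatives}\label{sec:cons}
The factorisation \eqref{eq:factor} holds for any data and any $\Theta$-valued estimator. It therefore also yields the limit found in Theorem 3.1 of \cite{EL}. Let $X_1,X_2,\ldots$ be i.i.d.\ copies of an arbitrary $[0,1]$-valued random variable $X$.

\begin{theorem}
If $\hth\to\theta\in\Theta$ in probability or almost surely, then, in the same sense,
\begin{equation*}
\frac{T_n}{n}\longrightarrow\Delta_\theta=\big\|\theta^\top\E v(X,\cdot)-g(\cdot,\theta)\big\|_\HH^2.
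\end{equation*}
\end{theorem}

\begin{proof}
Let $\overline v_n=n^{-1}\sum_{j=1}^nv(X_j,\cdot)$. The strong law at each fixed $t$, Fubini's theorem and bounded convergence show that $\overline v_n\to\E v(X,\cdot)$ in $\HH^2$ almost surely. By \eqref{eq:factor}, $T_n/n$ is the value at $(\hth,\overline v_n)$ of the continuous map $(\eta,y)\mapsto\|\eta^\top(y-V(\cdot,\eta))\|_\HH^2$ on $\Theta\times\HH^2$.
\end{proof}

Both sides of \eqref{eq:char} are left-continuous in $t$, so $\Delta_\theta=0$ forces \eqref{eq:char} on $(0,1]$, and also at $t=0$ if $\PP(X=0)=0$. By Ahmed's characterisation, $T_n$ thus tends to infinity under every alternative without an atom at zero for which the estimator converges in $\Theta$.

\section{Comments and Outlook}\label{sec:out}
Two features account for the brevity of the proof of Theorem \ref{thm:main}. First, only the deterministic map $M$ is differentiated. No sample average of derivatives appears, and so no law of large numbers is needed for one. Second, $\G$ is centred under $\theta_n$, while the function $h$ is frozen at $\theta_0$. No rate for $\theta_n\to\theta_0$ is then required, and the single bound \eqref{eq:var} provides the consistency of the MLE, the control of the remainder and the tightness.

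The argument relies on the exponential family structure and on the linearity of the integrand of \eqref{eq:char} in the parameter. It does not apply to the four parameter beta family with unknown support, a problem posed in \cite{EL}. The eigenvalues of the covariance operator of $Z$ are not determined here either, but Corollary \ref{cor:kernel} supplies the input for their numerical approximation, as carried out for the Pareto law in \cite{BEK}.

\begin{thebibliography}{10}

\bibitem{A}
A.~Ahmed.
\newblock Characterization of beta, binomial, and Poisson distributions.
\newblock {\em IEEE Transactions on Reliability}, 40(3):290--295, 1991.

\bibitem{BE}
S.~Betsch and B.~Ebner.
\newblock A new characterization of the Gamma distribution and associated goodness of fit tests.
\newblock arXiv:1806.06028, 2018.

\bibitem{BEK}
D.~Bhati, B.~Ebner, and S.~Khandelwal.
\newblock Testing the Pareto law through a Stein-Laplace characterization.
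\newblock arXiv:2611.22932, 2026.

\bibitem{BD}
P.~J. Bickel and K.~A. Doksum.
\newblock {\em Mathematical Statistics: Basic Ideas and Selected Topics}, volume~1.
\newblock CRC Press, Boca Raton, 2nd edition, 2015.

\bibitem{CW}
X.~Chen and H.~White.
\newblock Central limit and functional central limit theorems for Hilbert-valued dependent heterogeneous arrays with applications.
\newblock {\em Econometric Theory}, 14(2):260--284, 1998.

\bibitem{D}
J.~Durbin.
\newblock Weak convergence of the sample distribution function when parameters are estimated.
\newblock {\em The Annals of Statistics}, 1(2):279--290, 1973.

\bibitem{EH}
B.~Ebner and D.~Hlubinka.
\newblock A goodness-of-fit test for the Zeta distribution with unknown parameter.
\newblock arXiv:2512.24128, 2026.

\bibitem{EL}
B.~Ebner and S.~C. Liebenberg.
\newblock On a new test of fit to the beta distribution.
\newblock {\em Stat}, 10:e341, 2021. Numbering as in arXiv:2009.13995.

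\bibitem{P}
K.~R. Parthasarathy.
\newblock {\em Probability Measures on Metric Spaces}.
\newblock Academic Press, New York, 1967.

\bibitem{vdV}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, Cambridge, 1998.

\end{thebibliography}

\end{document}
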